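# First-Order Minimax Delay for Robust Quickest Change Detection in Many Non-Stationary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust quickest change detection is studied for $M$ independent streams, at least $K$ of which change. The laws may vary arbitrarily with the stream, the time and the change point, inside two fixed disjoint closed convex classes with $L^2$-bounded densities. The unaffected streams can then mask the change. It is shown that the minimax Lorden delay, at mean time to a false alarm $1/\alpha$, is $(1/J+o(1))\cdot K^{-1}\log(\binom MK/\alpha)$ whenever the second factor diverges and $\alpha\log M\to0$. The information number $J\in(0,\infty]$ depends on the classes and on a limiting sparsity exponent. One algorithm attains this delay without knowing $K$. On a finite alphabet, $J$ is given by a finite-dimensional obstacle problem for plurisubharmonic functions, and general alphabets follow by quantization. When the alphabet is finite, the post-change law is known and the pre-change class has interior, the obstacle problem is solved by complex interpolation. For stochastic dominance classes on a finite alphabet and sufficiently dense changes, the least favorable laws predict the wrong delay, and every monotone algorithm is suboptimal to first order.

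## I. Introduction

In quickest change detection (QCD), one watches a sequence of observations and must raise an alarm soon after its distribution changes, while keeping false alarms rare. For one stream with known densities $f$ and $g$, the CUSUM algorithm is optimal, and its delay is asymptotically $|\log\alpha|/D(g\|f)$ [2], [3], [4]. If the densities are known only to lie in two classes, the usual remedy is to design the algorithm for a pair of least favorable laws (LFLs) [5].

Hou, Bidkhori and Banerjee [1] posed the robust problem for $M$ non-stationary streams, of which an unknown subset changes. They have in mind subsets of size $K\ll M$, but their asymptotic analysis keeps $M$ fixed. When $M$ grows, their model has a feature with no single-stream counterpart. The unaffected streams keep drifting after the change, and their drift can hide it. Their two applications illustrate this:

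1. *Public health.* An outbreak in a few counties can be offset by a slight decline in background cases in all the others.
2. *Aviation.* Weak returns in a few channels can be offset by a small fall in clutter in the remaining channels.

We call this effect *masking*, and we determine its exact first-order cost. Throughout, the observations are independent. The two uncertainty classes are the same for all streams and times, and they are disjoint, closed, convex and bounded in $L^2$. No LFL is assumed.

Our contributions are as follows.

1. We find the minimax delay to first order whenever $K^{-1}\log(\binom MK/\alpha)\to\infty$ and $\alpha\log M\to0$. It is governed by an information number $J(\beta)$, where $\beta\in[0,1]$ is a limiting sparsity exponent. This number equals the minimal Kullback–Leibler divergence only at $\beta=1$. We give an algorithm that attains the delay for all $K$ at once (Section III).
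2. On an alphabet of $m$ symbols, we express $J$ through an obstacle problem on $\mathbb C^m$ in which no block length appears. General alphabets reduce to this case (Section IV-A).
3. On a finite alphabet, with a known post-change law and a pre-change class with interior, we solve the obstacle problem. The Rényi divergences of the known-law theory are replaced by complex interpolation norms (Section IV-B).
4. For the largest finite-alphabet classes that have LFLs in the sense of [1], we find $J$ in closed form for small and for large $\beta$. For small $\beta$, the LFLs give the wrong order of delay and no monotone algorithm is optimal. A three-symbol example shows that a drifting post-change law can be strictly harder than every fixed law in its class (Section V).

### A. Related Works on Robust QCD and on QCD in Many Streams

Robust optimality under LFL-type conditions is studied in [1], [5], [6]. Sharp constants for composite single-stream models are obtained in [7], [8]. In these works the dimension is fixed, and the constants are Kullback–Leibler rates or their analogues.

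Algorithms for many streams appear in [9], [10], and [13] is a recent survey. The closest result to ours is that of Chan [11]; see also [12]. For Gaussian streams with a known pre-change law, Chan identifies three regimes, in which the optimal delay is one, logarithmic in $M$, or polynomial in $M$. His constant extends the Ingster–Donoho–Jin boundary [14], which is known for general simple null hypotheses [15], [16]. Masking cannot occur in these models.

In fixed-sample testing, conservative nulls are known to reduce the power of global tests [17]. Carpentier et al. [18] use oscillating polynomial statistics against one-sided Gaussian nuisance parameters, and obtain estimation rates up to constants.

Several of our tools are borrowed. The duality between linear statistics and indistinguishable mixtures follows [19] and especially Polyanskiy and Wu [20], who also use complex analysis to evaluate it. The passage from testing to delay follows Lai [4]. Our obstacle problem is a constrained version of Siciak's extremal function [21], and the extra constraint has a one-variable antecedent in [24]. Its analysis rests on [22], [23] and on a polarization estimate like that of [25]. Kiselman's principle [27] was used for envelopes under two obstacles in [28].

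## II. The LFL Algorithm and Its Limitation

Write $P\prec P'$ if $P$ is stochastically smaller than $P'$. Suppose that every pre-change law satisfies $P\prec\bar f$, that every post-change law satisfies $Q\succ\bar g$, and that $L=\bar g/\bar f$ is nondecreasing. For a collection $\mathcal B$ of subsets of streams, the algorithm of [1] stops when

$$
\max_{k\le n}\ \max_{B\in\mathcal B}\ \sum_{\theta\in B}\sum_{i=k}^n\log L(X_{\theta,i})\tag{1}
$$

crosses a threshold. For fixed $M$ and $\alpha\to0$, its delay is asymptotically $|\log\alpha|/(|B|\,D(\bar g\|\bar f))$, which is optimal.

The statistic (1) is nondecreasing in every observation. The law $\bar f$ is therefore the worst one for false alarms. In an unaffected stream, however, it is the *best* one for delay. Equality (2b) in the appendix of [1] overlooks these streams. For fixed $M$ this does not affect the first-order conclusion, because (1) is at least the term belonging to the true subset. Section V shows that it matters when $M$ grows.

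## III. Robust QCD in Many Streams with Unknown Non-Stationary Distributions

### A. Change Point Model and Notations

Let $\mathcal P$ and $\mathcal Q$ be nonempty sets of probability laws on a measurable space $\mathcal X$. The following is assumed throughout.

**Assumption.** The classes are disjoint, convex and closed in total variation. There are $P_0\in\mathcal P$ and $\kappa<\infty$ such that every $R\in\mathcal P\cup\mathcal Q$ has a density with $\int(dR/dP_0)^2\,dP_0\le\kappa$.

Examples are mixtures of $\mathcal N(\mu,1)$ laws over two disjoint compact intervals of means, and mixtures of Poisson laws over two disjoint compact intervals of positive rates.

The classes are weakly compact in $L^2(P_0)$. Hence

$$I=\min_{P\in\mathcal P,\,Q\in\mathcal Q}D(Q\|P)$$

is attained, and $0<I<\infty$. Apply the minimax theorem to the formula $D(Q\|P)=\sup_\psi(\mathsf E_Q\psi-\mathsf E_Pe^\psi+1)$, where $\psi$ is bounded, and subtract $\log\sup_P\mathsf E_Pe^\psi$ from a near-maximizer. Passing through near-maximizers slowly enough gives functions $\psi_1,\psi_2,\dots$ with

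$$
\sup_{P\in\mathcal P}\mathsf E_Pe^{\psi_d}\le1,\qquad \inf_{Q\in\mathcal Q}\mathsf E_Q\psi_d\to I,\qquad \|\psi_d\|_\infty^2=o(d).\tag{2}
$$

The observations $X_{\theta,n}$, for $1\le\theta\le M$ and $n\ge1$, are independent. Given a change point $\nu$ and an affected set $B$,

$$
X_{\theta,n}\sim\begin{cases}g_{\theta,n,\nu}\in\mathcal Q,&\theta\in B,\ n\ge\nu,\\ f_{\theta,n}\in\mathcal P,&\text{otherwise.}\end{cases}
$$

The arrays $F=\{f_{\theta,n}\}$ and $G=\{g_{\theta,n,\nu}\}$ are arbitrary and unknown. We write $\mathcal P^d$ for the set of products $P_1\otimes\dots\otimes P_d$ with $P_i\in\mathcal P$, and define $\mathcal Q^d$ likewise.

### B. Problem Formulation

Let $\mathscr F_n$ be generated by the observations up to time $n$. For a stopping time $\tau$, define

$$
\mathsf W_K(\tau)=\sup_{|B|\ge K}\ \sup_{F,G}\ \sup_\nu\ \operatorname{ess\,sup}\ \mathsf E_\nu^{F,G,B}\big[(\tau-\nu+1)^+\mid\mathscr F_{\nu-1}\big].
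$$

The minimax delay $\mathsf W^*$ is the infimum of $\mathsf W_K(\tau)$ subject to

$$\inf_F\mathsf E^F_\infty[\tau]\ge1/\alpha.\tag{3}$$

Put

$$A=\log\frac1\alpha,\qquad N=\log\frac MK+\frac AK .$$

The number $N$ differs from $K^{-1}\log(\binom MK/\alpha)$ by at most one. We consider any sequence of triples $(M,K,\alpha)$, with $M\ge2$ and $1\le K\le M$, along which

$$
\alpha\log M\to0,\qquad N\to\infty,\qquad \frac{\log(M/K)}{\log(M/A)}\to\beta\in[0,1].\tag{4}
$$

The last ratio is read as $1$ when $K\le A$. Thus the setting of fixed $M$ and $\alpha\to0$ has $\beta=1$. Every sequence satisfying the first two conditions has a subsequence satisfying the third.

### C. Robust Algorithm

**Definition III.1.** A measurable score $h:\mathcal X^d\to\mathbb R$ is *$T$-admissible* if

$$
|\mathsf E_Ph|\le1\ \text{ and }\ \mathsf E_Ph^2\le T\ \text{ for all }P\in\mathcal P^d,\qquad |h|\le T.
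$$

Let $\Lambda_d(T)$ be the supremum of $\inf_{Q\in\mathcal Q^d}\mathsf E_Qh$ over such scores.

The upper bound on $\mathsf E_Ph$ controls false alarms, and the lower bound controls masking.

**Lemma III.2.** For $x\ge0$, the limit

$$b(x)=\lim_{d\to\infty}\tfrac1d\log\Lambda_d(e^{dx})=\sup_d\tfrac1d\log\Lambda_d(e^{dx})$$

exists. The function $b$ is continuous, concave and nondecreasing, with $b(x)\le x$. Moreover, $b(x)=x$ for $x\le I$, and $b(x)>I$ for $x>I$.

*Proof.* We have $1\le\Lambda_d(T)\le T$ for $T\ge1$. Multiplying scores on adjacent blocks gives $\Lambda_{d+d'}(TT')\ge\Lambda_d(T)\Lambda_{d'}(T')$. This yields the limit, by Fekete's lemma, and midpoint concavity. Monotonicity is clear, and concavity and continuity follow.

For $x<I$, the score $e^{dx}\mathbf 1\{\sum_i\psi_d(X_i)\ge dx\}$ is $e^{dx}$-admissible. By (2), its mean is $e^{dx}(1-o(1))$ uniformly on $\mathcal Q^d$. Hence $b(x)=x$.

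For large $j$, the one-letter score $2e^{\psi_j}-1$ is admissible for some $T$. Its smallest mean on $\mathcal Q$ exceeds $e^I$, by Jensen's inequality. So $\sup b>I$, and concavity gives the last claim. ∎

**Definition III.3.** The *information number* is

$$J(\beta)=\sup\{y>0:\ b(y/\beta)\ge y\}\quad(0\le\beta<1),\qquad J(1)=I,$$

where $b(y/0)$ means $\sup b$.

For $0<\beta<1$, the function $b(y/\beta)-y$ is concave and is positive for small $y>0$. Hence, for every $\beta<1$,

$$
b(y/\beta)>y\ \text{ if }0<y<J(\beta),\qquad b(y/\beta)<y\ \text{ if }y>J(\beta).\tag{5}
$$

Lemma III.2 also gives $J(\beta)>I$ for $\beta<1$.

We now define the algorithm. Set $A_d=\log(8d^2/\alpha)$ and $T_d=M/(10A_d)$. Choose a $T_d$-admissible score $h_d$ whose mean on $\mathcal Q^d$ is at least $\Lambda_d(T_d)/2$, and put

$$\tilde h_d=h_d+h_d^2/T_d.$$

Let $\tau^*$ be the first $n$ at which, for some $d\le n$, either

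$$\sum_{\theta=1}^M\tilde h_d(X_{\theta,n-d+1},\dots,X_{\theta,n})\ge3M,\tag{6}$$

or, for some nonempty set $B$,

$$\sum_{\theta\in B}\sum_{i=n-d+1}^n\psi_d(X_{\theta,i})\ge A_d+|B|\log\frac{2eM}{|B|}.\tag{7}$$

The algorithm does not depend on $K$. Test (7) is a penalized version of (1) and is needed only for $\beta=1$.

### D. Robust Optimality

**Theorem III.4.** The stopping rule $\tau^*$ satisfies (3). Along every sequence satisfying (4),

$$\lim\frac{\mathsf W^*}N=\lim\frac{\mathsf W_K(\tau^*)}N=\frac1{J(\beta)}.$$

*Proof.* See Appendix A. ∎

If $J(\beta)=\infty$, the theorem says only that both delays are $o(N)$. By Theorem IV.3 below, this cannot happen on a finite alphabet when $\mathcal P$ has interior.

## IV. Computing the Information Number

### A. A Formula Without Block Length

Let $\mathcal X=\{1,\dots,m\}$, after deleting the symbols to which $P_0$ gives no mass. Regard laws as vectors in $\mathbb C^m$. For $v\in\mathbb C^m$, define

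$$\|v\|_{(0)}=\inf\Big\{\sum_j|z_j|:\ v=\sum_jz_jP_j,\ z_j\in\mathbb C,\ P_j\in\mathcal P\Big\},$$

where the sums are finite and $\inf\emptyset=\infty$. For $\frac12\le t\le1$, define

$$\|v\|_{(t)}=\inf_{P\in\mathcal P,\ P>0}\Big(\sum_a|v_a|^{1/t}P_a^{1-1/t}\Big)^t.\tag{8}$$

For a law $Q$, the logarithm of (8) is $(1-t)\inf_PD_{1/t}(Q\|P)$, where $D_s$ is the Rényi divergence of order $s$.

Recall that an upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic, or identically $-\infty$, on each complex line.

**Definition IV.1.** Let $\mathcal U_x$ be the set of smooth psh functions $u$ on $\mathbb C^m\setminus\{0\}$, extended by $u(0)=-\infty$, such that $u(cv)=u(v)+\log|c|$ for $c\in\mathbb C$, and

$$u(v)\le tx+\log\|v\|_{(t)}\qquad\text{for }t=0,\tfrac12,1,\tag{9}$$

$$u\Big(\sum_jz_jQ_j\Big)\le u\Big(\sum_j|z_j|Q_j\Big)\qquad\text{for all finite families }z_j\in\mathbb C,\ Q_j\in\mathcal Q.\tag{10}$$

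**Theorem IV.2.** On a finite alphabet, for every $x\ge0$,

$$b(x)=\sup_{u\in\mathcal U_x}\ \min_{Q\in\mathcal Q}u(Q).$$

On a general alphabet, $b(x)$ is the supremum of its values for the quantized classes, over all finite measurable partitions of $\mathcal X$.

*Proof.* See Appendix B. ∎

Non-stationarity enters in two places. Drift of the pre-change laws produces the complex coefficients in $\|\cdot\|_{(0)}$. Drift of the post-change laws produces (10).

### B. Solution by Complex Interpolation

Suppose that $\mathcal P$ has nonempty interior in the simplex. Then $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1/2)}$ are norms. For $0<t<\frac12$, let $\|\cdot\|_{(t)}$ be their Calderón interpolation norm [26]:

$$\|v\|_{(t)}=\inf_{\Gamma(t)=v}\ \max\Big\{\sup_{\operatorname{Re}\zeta=0}\|\Gamma(\zeta)\|_{(0)},\ \sup_{\operatorname{Re}\zeta=1/2}\|\Gamma(\zeta)\|_{(1/2)}\Big\}.$$

Here $\Gamma$ ranges over bounded continuous maps from the strip $0\le\operatorname{Re}\zeta\le\frac12$ to $\mathbb C^m$ that are holomorphic inside.

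**Theorem IV.3.** Let $\mathcal X$ be finite and let $\mathcal P$ have nonempty interior. For every $Q\in\mathcal Q$,

$$b(x)\le\inf_{0\le t\le1}\{tx+\log\|Q\|_{(t)}\}.\tag{11}$$

In particular, $J(\beta)\le\log\|Q\|_{(0)}<\infty$. If $\mathcal Q=\{g\}$, then (11) is an equality, and

$$J(\beta)=\inf_{0\le t<\beta}\ \frac{\beta}{\beta-t}\,\log\|g\|_{(t)},\qquad0<\beta<1.\tag{12}$$

*Proof.* See Appendix C. ∎

The terms of (12) with $t\ge\frac12$ are worst-case Rényi divergences. The terms with $t<\frac12$ measure masking.

## V. Examples

### A. Classes with Least Favorable Laws

Let $\bar f\ne\bar g$ be positive laws on $\{1,\dots,m\}$ with $L=\bar g/\bar f$ nondecreasing. Take

$$\mathcal P=\{P:P\prec\bar f\},\qquad\mathcal Q=\{Q:Q\succ\bar g\}.$$

These are the largest classes for which $(\bar f,\bar g)$ are LFLs in the sense of [1]. Put $\lambda=L(m)>1$ and $\gamma(t)=t\log\mathsf E_{\bar f}L^{1/t}$. Let $R_t$ be the law proportional to $\bar fL^{1/t}$. Define

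$$
J^\circ(\beta)=\inf_{1/2\le t<\beta}\frac{\beta\gamma(t)}{\beta-t},\qquad
\beta_1=\frac{\log(2\lambda-1)}{\log(4/\bar f_m-3)},\qquad
\beta_2=1-\frac{D(R_{1/2}\|\bar g)}{D(R_{1/2}\|\bar f)},
$$

with $J^\circ(\beta)=\infty$ for $\beta\le\frac12$. Call $\tau$ *monotone* if every event $\{\tau\le n\}$ is preserved when observations are increased.

**Corollary V.1.** Let $0<\beta<1$. When the laws are known to be $\bar f$ and $\bar g$, the information number is $J^\circ(\beta)$. For the classes above, the following hold.

1. $J(\beta)\le\min\{\log(2\lambda-1),\,J^\circ(\beta)\}$.
2. $J(\beta)=\log(2\lambda-1)$ for $\beta\le\beta_1$.
3. $J(\beta)=J^\circ(\beta)$ for $\beta\ge\beta_2$.
4. The inequality in part 1 is strict on a nonempty open interval of $\beta$.
5. Under (4), monotone rules satisfying (3) have $\liminf\mathsf W_K(\tau)/N\ge1/\log\lambda$.

*Proof.* See Appendix D. ∎

Thus, for $\beta\le\frac12$, the LFLs predict a delay of $o(N)$, while the minimax delay has order $N$. For $\beta\le\beta_1$, every monotone rule loses at least the factor $\log(2\lambda-1)/\log\lambda>1$. This includes (1), with any collection $\mathcal B$ and any thresholds. A score attaining the optimum in this range is the signed product

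$$h=\prod_{i=1}^d\phi(X_i),\qquad\phi(X)=\frac{2\cdot\mathbf 1\{X=m\}}{\bar f_m}-1.\tag{13}$$

As an illustration, let $\bar f=(\frac12,\frac12)$ and $\bar g=(\frac14,\frac34)$, so that $\beta_1\approx0.43$ and $\beta_2\approx0.80$. With $K=\lfloor M^{2/3}\rfloor$ and $\alpha=1/M$, the first-order delays are as follows.

| Problem | Optimal delay |
|---|---|
| Laws known to be the LFLs | $o(\log M)$ |
| Robust, all rules | $\log M/(3\log2)\approx0.48\log M$ |
| Robust, monotone rules | at least $\log M/(3\log1.5)\approx0.82\log M$ |

**Remark V.2.** Drift in time has a first-order cost of its own. Suppose each stream's pre-change law were unknown but constant in time. The score $2\phi(X_1)\phi(X_2)-1$ would then have pre-change mean in $[-1,1]$. Its post-change mean is at least $2(2\lambda-1)^2-1>(2\lambda-1)^2$. Using products of these scores in (6), the upper bound of Appendix A would beat $N/\log(2\lambda-1)$ for small $\beta$.

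### B. Classes with No Least Favorable Post-Change Law

Let $m=3$. Write $(v_0,w_1,w_2)$ for the vector

$$\tfrac{v_0}3(1,1,1)+\tfrac{w_1}6(1,-1,0)+\tfrac{w_2}{12}(1,1,-2).$$

Let $\mathcal P=\{(1,w_1,w_2):|w_1|\le\varepsilon^2,\ |w_2|\le\varepsilon^6\}$. Let $\mathcal Q$ be the segment from $Q_1=(1,1,\varepsilon^2)$ to $Q_2=(1,-1,\varepsilon)$. Write $b_Q$ and $J_Q$ for the quantities obtained when $\mathcal Q$ is replaced by $\{Q\}$.

**Corollary V.3.** For small $\varepsilon>0$, we have $J(2/5)<\inf_{Q\in\mathcal Q}J_Q(2/5)$.

*Proof.* Put $\Omega=\log(1/\varepsilon)$ and $x=6\Omega$. Let $\phi_1,\phi_2$ be the functions on $\mathcal X$ whose means are the coordinates $w_1,w_2$.

Fix $Q=(1,w_1,w_2)\in\mathcal Q$. If $|w_1|\ge\frac12$, use the score $\pm\varepsilon^{-12}\phi_1(X_1)\phi_1(X_2)\phi_1(X_3)\phi_2(X_4)$ with $d=4$. For the right sign, its mean is at least $\varepsilon^{-10}/8$. Otherwise use $\varepsilon^{-6}\phi_2(X_1)$ with $d=2$, whose mean is at least $\varepsilon^{-5}/4$. Both scores are $e^{dx}$-admissible after division by an absolute constant. Thus $b_Q(x)\ge\frac52\Omega-O(1)$, uniformly in $Q$.

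Now let $u\in\mathcal U_x$. By (9),

$$u\le\log\big(|v_0|+\varepsilon^{-2}|w_1|+\varepsilon^{-6}|w_2|\big),$$

and $u\le3\Omega+O(1)$ on bounded sets. Apply the three-circles theorem to $\zeta\mapsto u(2,0,\zeta)$ with radii $\varepsilon^6$ and $1$. This gives $u(Q_1+Q_2)\le\frac52\Omega+O(1)$.

By (10) and the maximum principle, the same bound holds for $u(Q_1+\zeta Q_2)$ on $|\zeta|\le1$. On the circle $|\zeta+\varepsilon|=\varepsilon^3$, the displayed bound gives $u(Q_1+\zeta Q_2)\le2\Omega+O(1)$. The three-circles theorem about $-\varepsilon$, with radii $\varepsilon^3$ and $\frac12$, now gives $u(Q_1)\le\frac73\Omega+O(1)$.

By Theorem IV.2, $b(x)\le\frac73\Omega+O(1)$. Since $\frac73<\frac{12}5<\frac52$, we obtain $J(2/5)<\frac{12}5\Omega\le J_Q(2/5)$ for all $Q$. ∎

## VI. Conclusion

For fixed uncertainty classes satisfying our assumption, we found the first-order minimax delay in many non-stationary streams under (4). The number of streams changes the information number itself. The Kullback–Leibler rate is correct only at $\beta=1$, and for dense changes masking can defeat both the LFL principle and every monotone algorithm.

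We have not treated classes that themselves vary with time, which [1] allows, or laws chosen in response to past observations. The rule $\tau^*$ is not recursive. For the dominance classes with $\beta_1<\beta<\beta_2$, we have a variational formula but no closed form.

## Appendix

### A. Proof of Theorem III.4

Under (4), $A\to\infty$. Also $d\alpha\to0$ whenever $d=O(N)$, because $N\le\log M+A$. For such $d$,

$$A-\log d\to\infty,\qquad A\le(A-\log d)(1+\log d)\ \text{ eventually}.\tag{14}$$

#### 1) Mean time to a false alarm

We have $|\tilde h_d|\le2|h_d|\le2T_d$. Under every law in $\mathcal P^d$,

$$-1\le\mathsf E\tilde h_d\le2,\qquad\mathsf E\tilde h_d^2\le4T_d.$$

With no change, Bernstein's inequality bounds the probability of (6) by

$$\exp\Big(-\frac{M^2}{2(4T_dM+2T_dM/3)}\Big)\le e^{-M/(10T_d)}=e^{-A_d}.$$

By (2) and Markov's inequality, the probability of (7) is at most

$$e^{-A_d}\sum_{k\ge1}\binom Mk\Big(\frac{k}{2eM}\Big)^k\le e^{-A_d}.$$

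Since $\sum_d2e^{-A_d}\le\alpha/2$, we get $\mathsf P^F_\infty(\tau^*\le n)\le n\alpha/2$. Hence $\mathsf E_\infty^F\tau^*\ge\sum_{n\ge0}(1-n\alpha/2)^+\ge1/\alpha$.

#### 2) Detection delay of the algorithm

Fix $0<y<J(\beta)$ and put $d=\lceil N/y\rceil$. We show that any post-change window of length $d$ triggers an alarm with probability $1-o(1)$, uniformly in $F$, $G$ and $|B|\ge K$. Disjoint windows are independent of each other and of the past. It follows that $\mathsf W_K(\tau^*)\le d(1+o(1))$, and letting $y\uparrow J(\beta)$ gives the upper bound.

Let $\beta=1$, and use (7) with the true set $B$. The left side has mean at least $|B|d(I-o(1))$ and variance $o(|B|d^2)$. The right side is at most $|B|(N+O(\log d))$. Chebyshev's inequality proves the claim.

Let $\beta<1$. Then $K>A$ eventually, so $N=\log(M/K)+O(1)$ and $d^{-1}\log T_d\to y/\beta$. By (5), there is $x<y/\beta$ with $b(x)>y$. Hence, eventually,

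$$\Lambda_d(T_d)\ge\Lambda_d(e^{dx})\ge16e^{dy}\ge16M/K.$$

Let $\mu_B$ be the total mean of $\tilde h_d$ over the affected streams. Then $\mu_B\ge8M$. In an affected stream $\mathsf Eh_d\ge0$, so

$$\mathsf E\tilde h_d^2\le4\,\mathsf Eh_d^2\le4T_d\,\mathsf E\tilde h_d.$$

The sum in (6) therefore has mean at least $\mu_B-M$ and variance at most $4T_d(M+\mu_B)$. It falls below $3M$ with probability at most

$$\frac{4T_d(M+\mu_B)}{(\mu_B-4M)^2}\le\frac{18T_d}{\mu_B}\le\frac1{A_d}\to0.$$

#### 3) Two lemmas for the lower bound

Let $\mathcal C_d$ and $\mathcal D_d$ be the convex hulls of $\mathcal P^d$ and $\mathcal Q^d$. A *block* consists of $d$ consecutive observations from all $M$ streams.

**Lemma A.1.** Let $d\alpha<1$, $\sigma_0\in\mathcal C_d$ and $\mathbf P_0=\sigma_0^{\otimes M}$. Let $\mathbf P_1$ be a finite mixture of block laws with a change at the start of the block. Let $p$ be the weight of the components with $|B|<K$. If $\tau$ satisfies (3), there is a $[0,1]$-valued function $\varphi$ of the block with

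$$\mathbf E_0\varphi\le d\alpha,\qquad\mathsf W_K(\tau)\ge d\,(1-\mathbf E_1\varphi-p).$$

If $\tau$ is monotone, then $\varphi$ is nondecreasing.

*Proof.* Let the blocks be i.i.d. with law $\mathbf P_0$. This process is a mixture of pre-change models, so $\mathsf E\tau\ge1/\alpha$. Hence some $i\ge0$ has $\mathsf P(\tau>id)>0$ and

$$\mathsf P(\tau\le(i+1)d\mid\tau>id)\le d\alpha.$$

Otherwise we would have $\mathsf E\tau<d\sum_{i\ge0}(1-d\alpha)^i=1/\alpha$.

Let $\varphi$ be the same conditional probability with the value of block $i+1$ held fixed. It is nondecreasing if $\tau$ is monotone. For every law of the past and every component of $\mathbf P_1$ with $|B|\ge K$, a change at $\nu=id+1$ gives

$$\mathsf W_K(\tau)\,\mathsf P_\nu(\tau>id)\ge d\,\mathsf P_\nu(\tau>(i+1)d).$$

Average over the laws of the past and over these components. ∎

**Lemma A.2 (masking).** Let $T\ge1$ and $0<\epsilon\le\frac14$, and suppose that $\Lambda_d(T)<1/(4\epsilon)$. Then there are $\sigma_0,\sigma_1\in\mathcal C_d$ and $\sigma\in\mathcal D_d$ such that $\rho=(1-\epsilon)\sigma_1+\epsilon\sigma$ satisfies

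$$D(\rho\|\sigma_0)\le C(d+\log T)/T.$$

The constant $C$ depends only on $\kappa$.

*Proof.* Identify measures with their densities in $L^1(P_0^{\otimes d})$. Let $S_2$ be the unit ball of this space, and let

$$S_0=\operatorname{conv}(\mathcal C_d\cup-\mathcal C_d),\qquad S_1=\{\xi\pi:\ \pi\in\mathcal C_d,\ \mathsf E_\pi\xi^2\le1\}.$$

The set $S_1$ is convex because $(s,\pi)\mapsto s^2/\pi$ is jointly convex. So $S=S_0+T^{-1/2}S_1+T^{-1}S_2$ is a convex neighborhood of zero. Its support function at $h\in L^\infty$ is

$$\sup_{P\in\mathcal P^d}|\mathsf E_Ph|+T^{-1/2}\sup_{P\in\mathcal P^d}(\mathsf E_Ph^2)^{1/2}+T^{-1}\|h\|_\infty.$$

If $4\epsilon\mathcal D_d$ were disjoint from $S$, the Hahn–Banach theorem would give a $T$-admissible score with mean at least $1/(4\epsilon)$ on $\mathcal Q^d$. This contradicts the hypothesis. Hence

$$4\epsilon\sigma=c\pi_+-(1-c)\pi_-+T^{-1/2}\xi\pi+T^{-1}s$$

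for some $\sigma\in\mathcal D_d$, $c\in[0,1]$, $\pi_\pm\in\mathcal C_d$, $\xi\pi\in S_1$ and $s\in S_2$. Define the probability laws

$$
\sigma_0=\tfrac c4\pi_++\tfrac14P_0^{\otimes d}+\tfrac{3-c}4\pi,\qquad
\rho=\epsilon\sigma+\tfrac{1-c}4\pi_-+\tfrac14P_0^{\otimes d}+\big(\tfrac{2+c}4-\epsilon\big)\pi.
$$

The law $\rho$ has the required form. Since $\rho-\sigma_0$ has total mass zero, it equals $\delta_1+\delta_2$, where

$$\delta_1=\tfrac14T^{-1/2}(\xi-\mathsf E_\pi\xi)\pi,\qquad\|\delta_2\|_1\le\frac1{2T}.$$

Pointwise,

$$(\sqrt\rho-\sqrt{\sigma_0})^2\le\min\Big\{\frac{(\delta_1+\delta_2)^2}{\sigma_0},\,|\delta_1+\delta_2|\Big\}\le\frac{4\delta_1^2}{\sigma_0}+2|\delta_2|.$$

As $\sigma_0\ge\pi/2$, the integral of the left side is at most $3/(2T)$.

We pass to the Kullback–Leibler divergence by truncation, as in [29]. The ratio $r=\rho/\sigma_0$ satisfies $\mathsf E_{\sigma_0}r^2\le4\kappa^d$. For $r_0\ge e$ and an absolute constant $C'$,

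$$r\log r-r+1\le C'(\log r_0)(\sqrt r-1)^2+r^2(\log r_0)/r_0.$$

The first term covers $r\le r_0$ and the second covers $r>r_0$. Integrate against $\sigma_0$ with $r_0=eT\kappa^d$. ∎

#### 4) Lower bound for $\beta<1$

We may assume that $J(\beta)<\infty$. Fix $y>J(\beta)$. By (5), there is $\delta>0$ with $b((1+\delta)y/\beta)<y$. Put

$$d=\lfloor N/y\rfloor,\qquad N'=\log(M/A),\qquad T=e^{(1+\delta)N'},\qquad\epsilon=2K/M.$$

Then $d=O(N')$, and $\Lambda_d(T)\le\exp\{d\,b(d^{-1}\log T)\}=o(M/K)$. Hence Lemma A.2 applies eventually.

Use Lemma A.1 with $\mathbf P_1=\rho^{\otimes M}$. The number of affected streams is binomial with mean $2K$. Since $K>A\to\infty$, we have $p\to0$. The data-processing inequality gives

$$(A-\log d)\,\mathbf E_1\varphi\le\log2+M\,D(\rho\|\sigma_0)\le\log2+O\big(AN'e^{-\delta N'}\big).$$

By (14), $\mathbf E_1\varphi\to0$, uniformly in $\tau$. Thus $\liminf\mathsf W^*/N\ge1/y$. Let $y\downarrow J(\beta)$.

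#### 5) Lower bound for $\beta=1$

Fix $y>I$. Take a pair $(P,Q)$ attaining $I$, and mix a small amount of $P_0$ into $P$. Then $D(Q\|P)<y$ and $D_2(Q\|P)<\infty$. Hence $D_{1+s}(Q\|P)\le(1-3\delta)y$ for some $s\in(0,1]$ and $\delta>0$.

Put $d=\lfloor N/y\rfloor$ and $\sigma_0=P^{\otimes d}$. Form $K$ disjoint groups of $n=\lfloor M/K\rfloor$ streams. Under $\mathbf P_1$, one stream in each group, chosen uniformly and independently, has law $Q^{\otimes d}$. The other streams have law $P^{\otimes d}$.

Let $L_\theta$ be the likelihood ratio $dQ^{\otimes d}/dP^{\otimes d}$ of stream $\theta$. The ratio $Z=d\mathbf P_1/d\mathbf P_0$ is the product of the group averages of the $L_\theta$. Apply Jensen's inequality to the unaffected streams, and use $(1+a)^s\le1+a^s$. Eventually,

$$\mathbf E_1Z^s\le\big(1+n^{-s}e^{sdD_{1+s}(Q\|P)}\big)^K\le\big(1+e^{s(A/K-2\delta N)}\big)^K.$$

For the function $\varphi$ of Lemma A.1, Hölder's inequality gives

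$$(1+s)\log\mathbf E_1\varphi\le-s(A-\log d)+K\log\big(1+e^{s(A/K-2\delta N)}\big).$$

If $A/K\ge\delta N$, the right side is at most $s\log d+K(\log2-s\delta N)$, which tends to $-\infty$.

Otherwise the last term is at most $Ke^{-s\delta N}$. Since $\beta=1$, we have $K\le Ae^{o(N)}$. By (14), this term is $o(A-\log d)$, and the right side again tends to $-\infty$.

So $\mathbf E_1\varphi\to0$, and $p=0$. Thus $\liminf\mathsf W^*/N\ge1/y$. Let $y\downarrow I$. ∎

### B. Proof of Theorem IV.2

Write $|v|$ for the Euclidean norm, and call a homogeneous polynomial a *form*. We use two published results.

**Bergman kernel asymptotics** (Tian, Zelditch; [22, Theorem 1]). Let $w$ be smooth on $\mathbb C^m\setminus\{0\}$, with $w(cv)=w(v)+\log|c|$. Suppose that $w-\eta\log\|\cdot\|$ is psh for some $\eta>0$ and some Hermitian norm. Then $w$ defines a positively curved metric on the hyperplane bundle over $\mathbb{CP}^{m-1}$, with an associated volume form $dV$. Let $(U_i)$ be a basis of the forms of degree $\ell$ that is orthonormal for $\int|U|^2e^{-2\ell w}dV$. As $\ell\to\infty$, the function $\ell^{1-m}e^{-2\ell w}\sum_i|U_i|^2$ converges in $C^2(\mathbb{CP}^{m-1})$ to a positive constant.

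**Positivity of powers** (Tan and To; [23, Theorem 1.1]). Let $p$ be a nonconstant real form in $k$ variables such that:

- $p$ is positive at the coordinate unit vectors;
- $\partial_jp(z)>0$ for every nonzero $z\in\mathbb R_+^k$ with $z_j=0$;
- $|p(z)|<p(|z_1|,\dots,|z_k|)$ unless $z$ is a complex multiple of a vector in $\mathbb R^k_+$.

Then, for every real form $q$ that is positive on $\mathbb R_+^k\setminus\{0\}$, all coefficients of $p^nq$ are positive for large $n$. The case $p=\sum_jz_j$ is Pólya's theorem.

#### 1) From scores to psh functions

Let $h$ be $e^{dx}$-admissible, with mean at least $\mu>0$ on $\mathcal Q^d$. Associate with it the form

$$H(v)=\sum_{a\in\mathcal X^d}h(a)\,v_{a_1}\cdots v_{a_d}.\tag{15}$$

Then $|H(v)|\le e^{dtx}\|v\|_{(t)}^d$ for $t=0,\frac12,1$. These bounds follow from multilinear expansion, the Cauchy–Schwarz inequality and the bound on $|h|$, respectively. Multilinear expansion also gives $|H(\sum z_jQ_j)|\le H(\sum|z_j|Q_j)$.

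The function $\log|v|$ satisfies (9) and (10). Hence

$$u=\frac1{2d}\log\frac{|H|^2+|v|^{2d}}2$$

belongs to $\mathcal U_x$, and $\min_{\mathcal Q}u\ge d^{-1}\log(\mu/\sqrt2)$. Letting $d\to\infty$ proves that $b(x)\le\sup_u\min_{\mathcal Q}u$.

#### 2) From psh functions to scores

Fix $u\in\mathcal U_x$ and $\delta>0$, and put $u_*=\min_{\mathcal Q}u$.

*Step 1: a strict form of (10) on a polytope.* Take $Q_0$ in the relative interior of $\mathcal Q$. For small $\eta>0$, put $\Pi v=(1-\eta)v+\eta(\sum_av_a)Q_0$. The set $\Pi^{-1}\mathcal Q$ contains $\mathcal Q$ in its relative interior. So there is a polytope $\mathcal Q'$ in the simplex, with vertices $Q_1,\dots,Q_k$, such that $\mathcal Q\subset\mathcal Q'$ and $\Pi\mathcal Q'\subset\mathcal Q$. Define

$$w(v)=(1-\eta)\frac{u(\Pi v)+u(\Pi\bar v)}2+\frac\eta2\log\Big(|v|^2+\Big|\sum_av_a\Big|^2\Big).$$

The obstacles in (9) are invariant under conjugation. By compactness of the unit sphere, we can fix $\eta$ so small that $w-\delta$ satisfies (9) and $w\ge u_*-\delta$ on $\mathcal Q'$.

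For $z\in\mathbb C^k$ with $\sum|z_j|=1$, write

$$v=\sum z_jQ_j,\qquad v^+=\sum|z_j|Q_j,\qquad\Delta=1-\Big|\sum z_j\Big|.$$

Since $|v|\le|v^+|\le1$, we have $|v|^2+(1-\Delta)^2\le(|v^+|^2+1)(1-\Delta/2)$. Together with (10), this gives

$$w(v)\le w(v^+)-\eta\Delta/4.\tag{16}$$

*Step 2: a form with the same property.* Apply the Bergman kernel asymptotics to $w$. Since $w(\bar v)=w(v)$, inner products of real forms are real. We may therefore take the $U_i$ with real coefficients. After rescaling them by a common constant,

$$\sum_i|U_i|^2=e^{2\ell w+r_\ell}.$$

Here $r_\ell\to0$ in $C^2(\mathbb{CP}^{m-1})$, and $r_\ell(\bar v)=r_\ell(v)$.

We claim that $|r_\ell(v)-r_\ell(v^+)|\le C\Delta$ for $v\ne0$, with $C$ independent of large $\ell$. Rotate $z$ so that $\sum z_j\ge0$. Then $|\operatorname{Re}v-v^+|\le\Delta$, and $|\operatorname{Im}v|\le\sum|\operatorname{Im}z_j|\le\sqrt{2\Delta}$. At real points, the derivatives of $r_\ell$ in imaginary directions vanish. Taylor's theorem proves the claim for small $\Delta$, and boundedness of $r_\ell$ proves it for the remaining $\Delta$.

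Put $U=\sum_iU_i^2$ and $p(z)=U(\sum z_jQ_j)$. Then $|U|\le e^{2\ell w+r_\ell}$, and $U=e^{2\ell w+r_\ell}$ at nonzero real points. Set $\mu=e^{u_*-3\delta}$. By (16) and the claim, we can fix $\ell$ so large that

$$|p(z)|\le e^{-\Delta}\,p(|z_1|,\dots,|z_k|)\quad\text{when }\sum|z_j|=1,\tag{17}$$

$$U>\mu^{2\ell}\ \text{ on }\mathcal Q',\qquad|U(v)|\le\big(e^{tx+2\delta}\|v\|_{(t)}\big)^{2\ell}\ \text{ for }t=0,\tfrac12,1.\tag{18}$$

*Step 3: the mean under every post-change sequence.* The form $p$ satisfies the first and third conditions of Tan and To, by (18) and (17). For the second, take $z$ in the simplex with $z_j=0$, and let $e_j$ be the $j$th unit vector. By (17) and homogeneity,

$$p(z-\epsilon e_j)\le e^{-2\epsilon/(1+\epsilon)}\,p(z+\epsilon e_j),\qquad0<\epsilon<1.$$

Letting $\epsilon\downarrow0$ gives $\partial_jp(z)\ge p(z)>0$.

Put $s(z)=(\mu\sum z_j)^{2\ell}$. By (18), $q=p-s$ is positive on $\mathbb R_+^k\setminus\{0\}$. Consider

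$$p^n-s^n=\sum_{i=0}^{n-1}q\,p^is^{n-1-i}.$$

By the theorem of Tan and To, $qp^i$ has positive coefficients for all $i\ge i_0$. By Pólya's theorem, the finitely many terms with $i<i_0$ have positive coefficients once $n$ is large. Hence $p^n-s^n$ has positive coefficients for large $n$.

Let $d=2\ell n$ and $H=U^n$. Let $h$ be the real symmetric score associated with $H$ by (15). The coefficient of $\prod z_j^{d_j}$ in $p^n$ is the multinomial coefficient times the mean of $h$ under any product with $d_j$ factors equal to $Q_j$. Every such mean is therefore at least $\mu^d$. By multilinearity,

$$\mathsf E_Qh\ge\mu^d\qquad\text{for all }Q\in\mathcal Q^d.$$

*Step 4: admissibility.* Let $\Phi(z)=\sum_{\mathbf d}\binom d{\mathbf d}c_{\mathbf d}z^{\mathbf d}$ be a form of degree $d$ in $k'$ variables. Cauchy's estimate and the bound $\binom d{\mathbf d}\ge(d+1)^{-k'}\prod_j(d/d_j)^{d_j}$ give

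$$|c_{\mathbf d}|\le(d+1)^{k'}\prod_{j:\,d_j>0}\Big(\frac{d_j}{d\varrho_j}\Big)^{d_j}\max_{|z_j|=\varrho_j}|\Phi(z)|.\tag{19}$$

We combine (19) with (18) three times.

First, the construction of Step 1 gives a polytope containing $\mathcal P$ whose vertices $P_1',\dots,P'_{k'}$ satisfy $\|P_j'\|_{(0)}\le e^\delta$. Take $\Phi(z)=H(\sum z_jP_j')$ and $\varrho=\mathbf d/d$. By multilinearity, $|\mathsf E_Ph|\le(d+1)^{k'}e^{3\delta d}$ on $\mathcal P^d$.

Second, take $\Phi=H$ and $\varrho=\mathbf d/d$. This gives $|h|\le(d+1)^me^{d(x+2\delta)}$.

Third, let $P=P_1\otimes\dots\otimes P_d\in\mathcal P^d$. By continuity we may assume that the factors are positive. Let $\bar P\in\mathcal P$ be their average. For a type $R=\mathbf d/d$, take $\Phi=H$ and $\varrho_a=(R_a\bar P_a)^{1/2}$. On this torus $\|v\|_{(1/2)}\le1$. So, on sequences of type $R$,

$$h^2\le(d+1)^{2m}e^{d(x+4\delta+D(R\|\bar P))}.$$

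By the arithmetic–geometric mean inequality, $\mathsf E_P\prod_iR(X_i)/\bar P(X_i)\le1$. Hence type $R$ has probability at most $e^{-dD(R\|\bar P)}$. Summing over types gives $\mathsf E_Ph^2\le(d+1)^{3m}e^{d(x+4\delta)}$.

Thus $e^{-4\delta d}h$ is $e^{dx}$-admissible for large $n$, and $b(x)\ge u_*-7\delta$. Let $\delta\downarrow0$.

#### 3) General alphabets

A score for quantized observations is a score for the original ones, so quantization cannot increase $b$.

Conversely, let $h$ be $T$-admissible. Its conditional expectations under $P_0^{\otimes d}$, given products of finite partitions, approximate it in $L^2(P_0^{\otimes d})$ and are bounded by $T$. All densities in $\mathcal P^d\cup\mathcal Q^d$ have $L^2$ norm at most $\kappa^{d/2}$. The first and second moments of $h$ are therefore approximated uniformly over both classes. Rescaling by a factor tending to one restores admissibility. Since $b$ is a supremum over $d$, the claim follows. ∎

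### C. Proof of Theorem IV.3

Put $V(v)=\inf_{0\le t\le1}\{tx+\log\|v\|_{(t)}\}$.

#### 1) Upper bound

We show that every $u\in\mathcal U_x$ satisfies

$$u(v)\le tx+\log\|v\|_{(t)},\qquad0\le t\le1.\tag{20}$$

For $0<t<\frac12$, apply the maximum principle on the strip to $u(\Gamma(\zeta))-x\operatorname{Re}\zeta$. This function is subharmonic and bounded above.

For $\frac12<t<1$, fix a positive $P\in\mathcal P$ and scale $v$ so that $\sum_aP_a|v_a/P_a|^{1/t}=1$. Argue in the same way on the strip $\frac12\le\operatorname{Re}\zeta\le1$, with

$$\Gamma_a(\zeta)=e^{i\arg v_a}P_a|v_a/P_a|^{\zeta/t}.$$

Both boundary norms are at most one. This case does not need $\mathcal P$ to have interior.

Theorem IV.2 and (20) give (11).

#### 2) The function $V$ is psh

We first show that $\Phi(\zeta,v)=\log\|v\|_{(\operatorname{Re}\zeta)}$ is psh on $\{0<\operatorname{Re}\zeta<1\}\times\mathbb C^m$.

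For $\operatorname{Re}\zeta<\frac12$ this is a known property of interpolation [30]. Indeed, the duality theorem [26, Section 4.5] says that, in finite dimension, the dual of an interpolation norm is the interpolation of the dual norms. Hence

$$\|v\|_{(\operatorname{Re}\zeta)}=\sup_{\Gamma^*}\Big|\sum_a\Gamma_a^*(\zeta)v_a\Big|,$$

where $\Gamma^*$ ranges over the bounded holomorphic maps whose dual boundary norms are at most one. This family is uniformly bounded. So $\Phi$ is a supremum of psh functions and $e^\Phi$ is continuous, which makes $\Phi$ psh there.

For a law $R$, write $D(R\|\mathcal P)=\inf_{P\in\mathcal P}D(R\|P)$, and define

$$\Psi_R(\zeta,v)=\sum_aR_a\log\frac{|v_a|}{R_a}+(1-\operatorname{Re}\zeta)\,D(R\|\mathcal P),\qquad\Psi=\sup_R\Psi_R.$$

Let $t=\operatorname{Re}\zeta\in(0,1]$. With a fixed positive $P$ in place of $\mathcal P$, the expression $\Psi_R$ is concave in $R$ and convex in $P$. Its maximum over $R$ is $t\log\sum_a|v_a|^{1/t}P_a^{1-1/t}$. By the minimax theorem, $\Psi$ is the logarithm of the right side of (8), for every $t\in(0,1]$. Thus $\Psi$ is upper semicontinuous. Being also a supremum of psh functions, it is psh. Moreover, $\Phi=\Psi$ for $\operatorname{Re}\zeta\ge\frac12$.

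If $v=\sum z_jP_j$, then $|v_a|\le(\sum|z_j|)P_a$ for all $a$ and some $P\in\mathcal P$. So $\Psi_R\le\log\|v\|_{(0)}$ on $\operatorname{Re}\zeta=0$. The maximum principle for $\Psi_R(\zeta,\Gamma(\zeta))$ now gives $\Psi\le\Phi$ for $\operatorname{Re}\zeta<\frac12$.

The interpolation inequality

$$\|v\|_{(t)}\le\|v\|_{(0)}^{1-2t}\,\|v\|_{(1/2)}^{2t},\qquad0<t<\tfrac12,\tag{21}$$

shows that $\Phi$ is upper semicontinuous at $\operatorname{Re}\zeta=\frac12$. At such points, $\Phi$ inherits the sub-mean inequality from $\Psi$, because $\Phi\ge\Psi$ with equality there. Hence $\Phi$ is psh throughout.

Kiselman's minimum principle [27] states that if a psh function on the product of a vertical strip and $\mathbb C^m$ does not depend on $\operatorname{Im}\zeta$, then its infimum over $\zeta$ is psh or identically $-\infty$. Apply it to $x\operatorname{Re}\zeta+\Phi$. By (21) and (8), including the endpoints $t=0,1$ does not change the infimum. Also, $\Phi\ge\Psi\ge\log\|v\|_{(1)}$. Thus $V$ is psh, and it is locally bounded away from the origin.

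#### 3) Smoothing

Let $\chi$ be a smooth, radial, compactly supported probability density on the complex $m\times m$ matrices. For small $\eta>0$, put

$$V_\eta(v)=\int V(v+\eta Zv)\,\chi(Z)\,dZ.$$

This function is psh and has the required homogeneity. It is smooth away from zero, because $GL_m(\mathbb C)$ acts transitively there. The sub-mean inequality gives $V_\eta\ge V$.

The three obstacles in (9) are logarithms of norms, and $V$ lies below them. So $V_\eta-c_\eta$ satisfies (9) for some constants $c_\eta\to0$. If $\mathcal Q=\{g\}$, then (10) follows from homogeneity. Theorem IV.2 now gives $b(x)\ge V(g)$.

Finally, $b(y/\beta)\ge y$ holds exactly when $y(1-t/\beta)\le\log\|g\|_{(t)}$ for all $t$. For $t\ge\beta$ this is automatic, since $\|g\|_{(t)}\ge1$. This proves (12). ∎

### D. Proof of Corollary V.1

Since $L$ is nondecreasing, $\mathsf E_PL\le1$ on $\mathcal P$ and $\mathsf E_Q\log L\ge D(\bar g\|\bar f)$ on $\mathcal Q$. Hence $I=D(\bar g\|\bar f)$. Put

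$$b^\circ(x)=\min_{1/2\le t\le1}\{tx+\gamma(t)\},\qquad y^*=\log(2\lambda-1).$$

Definition III.3, applied to $b^\circ$, gives $J^\circ$.

*Part 1.* By (20), $b\le b^\circ$, both for the classes and for the known pair. The law $P'=(\lambda\bar f-\bar g)/(\lambda-1)$ has a nonincreasing ratio to $\bar f$, so $P'\in\mathcal P$. Since $\bar g=\lambda\bar f-(\lambda-1)P'$, we get $b\le\log\|\bar g\|_{(0)}\le y^*$.

*Part 2.* The function $\phi$ in (13) is $(4/\bar f_m-3)$-admissible, and $\mathsf E_Q\phi\ge2\lambda-1$ on $\mathcal Q$. Hence $b(x)=y^*$ for $x\ge\log(4/\bar f_m-3)$. The claim follows from Definition III.3.

*Part 3.* For $\frac12\le t\le1$, put $x_t=D(R_t\|\bar f)$ and

$$E_t=\Big\{\sum_{i=1}^d\log L(X_i)\ge d\,\mathsf E_{R_t}\log L\Big\}.$$

This event is increasing. By Chernoff's bound, its probability on $\mathcal P^d$ is at most $e^{-dx_t}$. By Cramér's theorem, its probability on $\mathcal Q^d$ is at least $e^{-dD(R_t\|\bar g)-o(d)}$. The score $e^{dx_t}\mathbf 1_{E_t}$ gives

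$$b(x_t)\ge x_t-D(R_t\|\bar g)=tx_t+\gamma(t)\ge b^\circ(x_t).$$

The values $x_t$ cover $[I,x_{1/2}]$, so $b=b^\circ$ on $[0,x_{1/2}]$. Since $b(x_{1/2})=\beta_2x_{1/2}$, part 3 follows from (5).

The same scores apply to the known pair. For that pair and $x>x_{1/2}$, the centered score $e^{d(x+x_{1/2})/2}\big(\mathbf 1_{E_{1/2}}-\bar f^{\otimes d}(E_{1/2})\big)$ is $e^{dx}$-admissible. Its post-change mean has exponent $x/2+\gamma(\frac12)$. So the known pair has $b=b^\circ$ everywhere, and its information number is $J^\circ$.

*Part 4.* Let $x^*$ solve $b^\circ(x^*)=y^*$, with minimizer $t$. We have $x^*\ge y^*>I$, and $\gamma(s)/(1-s)\to I$ as $s\uparrow1$. Hence $\beta^*=y^*/x^*<1$, and $J^\circ(\beta^*)=y^*$. Consider

$$v_\zeta=\bar g+\zeta(\bar g-\bar f)=\big(\lambda+\zeta(\lambda-1)\big)\bar f-(\lambda-1)(1+\zeta)P'.$$

Apply (20) at $0$, using this representation, and at $t$, using $P=\bar f$. Uniformly in $u\in\mathcal U_{x^*}$,

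$$u(v_\zeta)\le y^*+\min\{c_0\operatorname{Re}\zeta,\ c_1\operatorname{Re}\zeta\}+O(|\zeta|^2),$$

where

$$c_0=1-\frac1{2\lambda-1},\qquad c_1=1-\mathsf E_{R_t}\frac1L\le1-\frac1\lambda<c_0.$$

Averaging over the circle $|\zeta|=r$ gives $u(\bar g)\le y^*-(c_0-c_1)r/\pi+O(r^2)$. By Theorem IV.2, $b(x^*)<y^*$.

For $y$ slightly below $y^*$, we therefore have $b(y/\beta^*)<y<b^\circ(y/\beta^*)$. These inequalities persist for $\beta$ near $\beta^*$. For such $\beta$, they give $J(\beta)<y<\min\{y^*,J^\circ(\beta)\}$.

*Part 5.* Fix $y>\log\lambda$, and put $d=\lfloor N/y\rfloor$ and $\epsilon=2K/M$. Eventually $\epsilon\lambda^d\le1$, so $\epsilon\bar g^{\otimes d}\le\bar f^{\otimes d}$ as measures. Let $\delta_1\in\mathcal P$ be the point mass at the smallest symbol. Then

$$\rho=\epsilon\bar g^{\otimes d}+(1-\epsilon)\delta_1^{\otimes d}$$

is stochastically smaller than $\sigma_0=\bar f^{\otimes d}$ in the coordinatewise order.

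Apply Lemma A.1 with $\mathbf P_1=\rho^{\otimes M}$. The function $\varphi$ is nondecreasing, so $\mathbf E_1\varphi\le\mathbf E_0\varphi\le d\alpha\to0$. Also $p\to0$, because $K\to\infty$. Thus $\mathsf W_K(\tau)\ge d(1-o(1))$. Let $y\downarrow\log\lambda$. ∎
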